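# On the number of multipliers in second order optimality conditions for vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a local Pareto point of a twice continuously differentiable problem with inequality constraints, each critical direction has a multiplier satisfying the second order condition, but this multiplier may change with the direction. We ask how many multipliers are needed for all the directions together. For $n\ge2$ variables, $s$ objectives and $m$ constraints, let $\mathcal N$ be the best bound which holds at all local Pareto points after almost every affine perturbation of the data. We show that $\mathcal N$ is governed by an explicit integer $\kappa=\kappa(n,s,m)$. It is at most 2 when $\kappa\le2$, it is computed exactly when $\kappa=3,4$, and for every $\kappa\ge3$ it lies between $\frac12(n/r)^r$ and $2(4n/r)^r$, where $r=\lfloor(\kappa-1)/2\rfloor$. In particular, $\mathcal N$ has order $n^{\lfloor (s-1)/6\rfloor}$ when $s$ is fixed and $m\ge n$, and $\mathcal N=n^{(1/4+o(1))\sqrt n}$ when $s=n$ and $m=0$. The lower bounds come from problems with quadratic objectives and affine constraints, and they persist under all $C^2$-small perturbations.

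**Keywords** Vector optimization, second order optimality conditions, multipliers, generic problems.

**AMS Math. Subj. Class.** 90C29, 90C46, 90C31, 52B05.

## 1 Introduction

In the dual form of the second order optimality conditions, the multipliers depend on the critical direction. Examples in [3, 4, 7] show that this dependence cannot be removed, and much work has been devoted to assumptions under which one multiplier is enough; see [5, 11] and the recent paper [2] for the scalar case, and [10] for the vector case. Cambini and Martein [9] express the necessary condition as the disjunction of a set $L+\bar Q$ and the interior of the Paretian cone. They observe that the two sets need not be separated by a hyperplane, and they discuss regularity conditions, several of them in terms of $\dim L$, designed to restore the separation.

In this paper we ask how many hyperplanes, that is how many multipliers, are needed when one is not enough. The vertices of the polytope of normalized multipliers always suffice (see for instance the proof of Theorem 2 in [11]), but we do not know of earlier work on how far this number can be reduced.

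For a scalar problem the question concerns degenerate data only, since generically the multiplier is unique up to a factor [15]. For a vector problem this is not so. Let $\mathcal N$ be the best bound valid, after almost every affine perturbation, at all local Pareto points of a $C^2$ problem with $n$ variables, $s$ objectives and $m$ inequality constraints. Theorem 6.1 estimates $\mathcal N$ for all $n\ge2$, $s$ and $m$. For unconstrained problems with $s=\lfloor\sigma n\rfloor$ and $n\to\infty$, it shows that:

- $\mathcal N\le2$ if $0<\sigma\le2/3$;
- $\mathcal N$ has polynomial growth if $2/3<\sigma<1$, and the degree increases by one each time $\sigma$ crosses $4/5,6/7,8/9,\dots$;
- $\log\mathcal N=\frac14\sqrt n\log n+O(\sqrt n)$ if $\sigma=1$;
- $\mathcal N$ has exponential growth if $\sigma>1$.

Section 3 derives an upper bound from McMullen's theorem [14]. Section 4 constructs problems in which the multiplier polytope projects onto a regular polygon with very many vertices, each of which requires its own multiplier. The description of the polygon is a variant of those of Ben-Tal and Nemirovski [8] and Kaibel and Pashkovich [12]; projections with the same order of growth in fixed dimension were obtained in [1, 6]. The counting argument follows the idea of hiding sets [13]. Section 5 makes these problems stable under perturbation. Section 6 matches the two bounds by a count of codimensions, of the kind used in the generic theory of Pareto optima [16].

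## 2 Preliminaries

We use the following notations.

- Inequalities between vectors are componentwise, and $y>0$ means that all components of $y$ are positive.
- For a vector function $\psi$, $\psi'(x)$ is the Jacobian and $\psi''(x)(d,d)$ is the vector with components $d^T\psi_i''(x)d$.
- $\psi_K$ is the subvector of $\psi$ with indices in $K$.
- $e_\phi=(\cos\phi,\sin\phi)$.

Consider the problem

$$P:\quad \max F(x),\qquad x\in S=\{x\in X: G(x)\ge0\},$$

where $X\subseteq\mathbb R^n$ is open and $F:X\to\mathbb R^s$, $G:X\to\mathbb R^m$ are of class $C^2$, with $s\ge1$, $m\ge0$. A point $x_0\in S$ is a *local Pareto point* if no $x\in S$ near $x_0$ satisfies $F(x)\ge F(x_0)$ and $F(x)\neq F(x_0)$.

Given $x_0\in S$, let $H$ be the vector formed by the objectives and by the constraints binding at $x_0$, and let $t$ be the number of its components. Set

$$L=H'(x_0)\mathbb R^n,\qquad C(x_0)=\{d:H'(x_0)d\ge0\},\qquad \Lambda(x_0)=\{\lambda\in\mathbb R^t_+:\lambda^TH'(x_0)=0\}.$$

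The elements of $C(x_0)$ are the *critical directions*, and the nonzero elements of $\Lambda(x_0)$ are the *multipliers*. We say that a multiplier $\lambda$ *serves* $d$ if $\lambda^TH''(x_0)(d,d)\le0$.

The following conditions are known (see [7] and Section 5 of [9]). We recall their short proof.

**Theorem 2.1** *i) At a local Pareto point, every critical direction is served by some multiplier.*

*ii) A feasible point $x_0$ is a local Pareto point if*

$$\forall d\in C(x_0)\setminus\{0\}\quad\exists\lambda\in\Lambda(x_0):\quad \lambda^TH''(x_0)(d,d)<0.\tag{2.1}$$

**Proof** i) Let $d\in C(x_0)$. If $H'(x_0)w+H''(x_0)(d,d)>0$ for some $w$, Taylor's expansion gives $H(x_0+\varepsilon d+\frac12\varepsilon^2w)>H(x_0)$ for small $\varepsilon>0$, which is impossible. Hence the affine set $L+H''(x_0)(d,d)$ does not meet $\operatorname{int}\mathbb R^t_+$, and a separating hyperplane gives the multiplier.

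ii) Otherwise there are points $x^i\to x_0$, $x^i\ne x_0$, with $H(x^i)\ge H(x_0)$ and $(x^i-x_0)/\|x^i-x_0\|\to d\in C(x_0)$. For each $\lambda\in\Lambda(x_0)$ we have

$$0\le\frac{\lambda^T(H(x^i)-H(x_0))}{\|x^i-x_0\|^2}\to\tfrac12\lambda^TH''(x_0)(d,d),$$

against (2.1). □

**Definition 2.1** For a local Pareto point $x_0$, we denote by $\nu(x_0)$ the least cardinality of a set of multipliers such that every critical direction is served by one of them.

**Remark 2.1** In [9] the set $D(x_0)$ of critical directions is defined through the Bouligand tangent cone, and $\bar Q=\{H''(x_0)(d,d):d\in D(x_0)\}\cup\{0\}$. One always has $D(x_0)\subseteq C(x_0)\setminus\{0\}$. Equality holds at a local Pareto point under the Mangasarian–Fromovitz condition. In that case $\nu(x_0)$ is the least number of hyperplanes containing $L$ such that each point of $L+\bar Q$ is separated from $\operatorname{int}\mathbb R^t_+$ by one of them. The problems which give the lower bounds of Corollary 4.1 and Theorem 6.1 satisfy this condition, so these results hold with either definition.

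We will use the upper bound theorem [14] in its polar form.

**Theorem 2.2** *Let $k\ge1$ and $\rho\ge0$. A polytope of dimension $k-1$ with at most $k+\rho$ facets has at most*

$$U(k,\rho)=\binom{\rho+1+\lfloor (k-1)/2\rfloor}{\rho+1}+\binom{\rho+1+\lfloor (k-2)/2\rfloor}{\rho+1}$$

*vertices.*

The function $U$ is nondecreasing in both arguments, and

$$U(1,\rho)=1,\qquad U(2,\rho)=2,\qquad U(3,\rho)=\rho+3,\qquad U(4,\rho)=2\rho+4.\tag{2.2}$$

## 3 A general upper bound

Let $x_0$ be a local Pareto point, and let $K$ be the set of indices $i$ such that $\lambda_i>0$ for some multiplier $\lambda$. Set

$$k=\dim\Lambda(x_0),\qquad \rho=\operatorname{rank}H_K'(x_0),\qquad c=n-\rho.$$

**Theorem 3.1** *We have $|K|=k+\rho$ and $\nu(x_0)\le U(k,\rho)$. If $c\le1$, then $\nu(x_0)=1$.*

**Proof** A sum of finitely many multipliers gives a multiplier $\bar\lambda$ which is positive on all of $K$. Hence $\Lambda(x_0)$, regarded as a subset of $\mathbb R^K$, spans the left kernel of $H'_K(x_0)$. This gives $k=|K|-\rho$.

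The polytope $\{\lambda\in\Lambda(x_0):\sum_i\lambda_i=1\}$ has dimension $k-1$ and at most $|K|$ facets. For each critical $d$, the linear function $\lambda\mapsto\lambda^TH''(x_0)(d,d)$ attains its minimum on this polytope at a vertex. The minimum is nonpositive by Theorem 2.1. So the vertices serve all the critical directions, and Theorem 2.2 applies.

Finally, the relations $H'(x_0)d\ge0$ and $\bar\lambda^TH'(x_0)d=0$ give $C(x_0)\subseteq\ker H_K'(x_0)$. If $c\le1$, then $C(x_0)$ lies in a line, and a multiplier which serves $d$ serves all its multiples. □

Since $k\le t-\dim L$ and $\rho\le\dim L$, we obtain the following bound.

**Corollary 3.1** *At every local Pareto point, $\nu(x_0)\le U(t-\dim L,\dim L)$.*

## 4 Problems which need many multipliers

For $N\ge3$, consider the regular polygon circumscribed about the unit disc

$$\Pi_N=\{v\in\mathbb R^2:\langle v,e_{2\pi a/N}\rangle\le1\ \ \forall a\in\mathbb Z\}.$$

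**Definition 4.1** A *$(k,t)$-description* of $\Pi_N$ is a system of $t$ affine inequalities in $k-1$ variables with two properties:

- some point satisfies all the inequalities strictly;
- the solution set is bounded, and its projection on the first two coordinates is $\Pi_N$.

**Lemma 4.1** *The polygon $\Pi_N$ has a $(k,t)$-description in the following cases:*

*i) $k=3$ and $N=t\ge3$;*

*ii) $k=4$, $t\ge4$ and $N=2t-4$;*

*iii) $k=2r+1$, for some $N\ge M^r$, whenever $r\ge1$ and $M\ge3$ are integers with $t\ge r(M+1)$.*

**Proof** i) Use the inequalities which define $\Pi_N$.

ii) Rotate the plane so that the edge normals become $e_{\pm(2a-1)\pi/N}$, $a=1,\dots,N/2$. In the variables $(v_1,v_2,h)$, take

$$h\ge v_2,\qquad h\ge-v_2,\qquad\langle (v_1,h),e_{(2a-1)\pi/N}\rangle\le1\quad(a=1,\dots,N/2).$$

These are $N/2+2=t$ inequalities. The sines of the angles involved are positive, so the solution set is bounded and projects onto the polygon. The point $(0,0,\frac12)$ satisfies the system strictly.

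iii) Let $M_1$ be the even number among $M$ and $M+1$. Set

$$N=M_1M^{r-1},\qquad\theta_0=2\pi,\qquad\theta_l=\frac{2\pi}{M_1M^{l-1}}\quad(1\le l\le r).$$

Thus $\theta_r=2\pi/N$, and $\theta_l\le\pi/2$ for $l\ge1$. Define $f_l(\phi)=\operatorname{dist}(\phi,2\theta_l\mathbb Z)\in[0,\theta_l]$. This function is $2\pi$-periodic and 1-Lipschitz, and $f_l(\phi)\in\pm\phi+2\theta_l\mathbb Z$.

Let $I_1=\{0,\dots,M_1-1\}$ and $I_l=\{0,\dots,M\}$ for $l\ge2$. In the variables $v_1,\dots,v_r\in\mathbb R^2$, consider the system

$$\begin{aligned}
\langle v_l,e_{a\theta_l}\rangle&\le\langle v_{l+1},e_{f_l(a\theta_l)}\rangle &&(a\in I_l,\ 1\le l<r),\\
\langle v_r,e_{a\theta_r}\rangle&\le1&&(a\in I_r).
\end{aligned}\tag{4.1}$$

It has at most $r(M+1)$ inequalities. We repeat one of them until there are $t$.

Let $v_1\in\Pi_N$. If $v_l=\|v_l\|e_\psi$, define $v_{l+1}=\|v_l\|e_{f_l(\psi)}$. The properties of $f_l$ give $\cos(\psi-\phi)\le\cos(f_l(\psi)-f_l(\phi))$ for every $\phi$, so the first group of inequalities holds. Moreover $v_{l+1}$ is the image of $v_l$ under a symmetry of $\Pi_N$. Hence $v_r\in\Pi_N$, and the second group holds too.

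Conversely, let $(v_1,\dots,v_r)$ solve (4.1), let $l<r$, and let $\phi\in[0,\theta_{l-1}]$. Choose $a$ with $[a\theta_l,(a+1)\theta_l]\subseteq[0,\theta_{l-1}]$ containing $\phi$. Then $e_\phi$ is a nonnegative combination of $e_{a\theta_l}$ and $e_{(a+1)\theta_l}$. On this interval the map $e_\phi\mapsto e_{f_l(\phi)}$ is the restriction of an orthogonal map. Combining two inequalities of (4.1), where for $l=1$ the index $M_1$ is identified with $0$, we get

$$\langle v_l,e_\phi\rangle\le\langle v_{l+1},e_{f_l(\phi)}\rangle.$$

Now $f_l$ sends multiples of $\theta_r$ to multiples of $\theta_r$. By downward induction on $l$, starting from $l=r$,

$$\langle v_l,e_\phi\rangle\le1\quad\text{for every multiple $\phi$ of $\theta_r$ in }[0,\theta_{l-1}].$$

For $l=1$ this says that $v_1\in\Pi_N$.

The same bound and (4.1) show that $\langle v_{l+1},e_0\rangle$ and $\langle v_{l+1},e_{\theta_l}\rangle$ lie in $[-\|v_l\|,1]$. So the solution set is bounded, by induction on $l$. Finally, $v_l=2^{l-r-1}e_{\theta_{l-1}/2}$ satisfies (4.1) strictly, because $\cos(\theta_l/2)>1/2$ for $l\ge1$. □

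Fix a $(k,t)$-description $b+B_0z\ge0$ of $\Pi_N$, and let $z_0$ satisfy it strictly. For $\zeta=(\tau,z)\in\mathbb R^k$, put

$$B\zeta=\tau b+B_0z,\qquad Z=\{\zeta:B\zeta\ge0\},$$

and denote by $v$ the first two coordinates of $z$.

Every nonzero $\zeta\in Z$ has $\tau>0$. Indeed, if $\tau\le0$, then $B_0(z-\tau z_0)\ge-\tau(b+B_0z_0)\ge0$. Boundedness gives $z=\tau z_0$, and then $\tau=0$ and $z=0$. In particular $B$ is injective.

Let $c\ge2$ and $\gamma=\cos(\pi/2N)$. For $u=(\xi,\eta)\in\mathbb R^2\times\mathbb R^{c-2}$, write $\xi^{[2]}=(\xi_1^2-\xi_2^2,\,2\xi_1\xi_2)$ and define

$$q_\zeta(u)=\tau\,(\gamma\|\xi\|^2-\|\eta\|^2)-\langle v,\xi^{[2]}\rangle .$$

This function is linear in $\zeta$ and quadratic in $u$. For $a=1,\dots,N$, set

$$\phi_a=(2a-1)\pi/N,\qquad u_a=(e_{\phi_a/2},0).$$

Note that the coordinate $\xi_2$ is positive at each $u_a$.

**Lemma 4.2** *i) For every $u\ne0$ there is $\zeta$ with $B\zeta>0$ and $q_\zeta(u)<0$.*

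*ii) If $\zeta\in Z\setminus\{0\}$, then $q_\zeta(u_a)\le0$ for at most one index $a$.*

**Proof** i) Since $\Pi_N$ contains the unit disc, there is $\zeta\in Z$ with $\tau=1$ and $v=\xi^{[2]}/\|\xi\|^2$ (take $v=0$ if $\xi=0$). Then $q_\zeta(u)=-(1-\gamma)\|\xi\|^2-\|\eta\|^2<0$. Now add to $\zeta$ a small positive multiple of $(1,z_0)$.

ii) We may assume $\tau=1$, so that $v\in\Pi_N$. Suppose that $\langle v,e_{\phi_a}\rangle\ge\gamma$ and $\langle v,e_{\phi_{a'}}\rangle\ge\gamma$ with $a\ne a'$. Let $2\alpha\in(0,\pi]$ be the angle between the two vectors, and let $e_\phi$ be their bisector. Adding the inequalities gives

$$\gamma\le\cos\alpha\,\langle v,e_\phi\rangle.$$

If $\alpha=\pi/N$, then $e_\phi$ is an edge normal, and the right side is at most $\cos(\pi/N)$. Otherwise $2\pi/N\le\alpha\le\pi/2$. Since $\|v\|\le1/\cos(\pi/N)$, the right side is then at most

$$\frac{\cos(2\pi/N)}{\cos(\pi/N)}\le\cos(\pi/N).$$

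Both cases contradict $\gamma>\cos(\pi/N)$. □

We now turn these forms into an optimization problem. Order the rows of $B$ so that the first $k$ are linearly independent. Set $\rho=t-k$ and $n=\rho+c$, and choose:

- an injective linear map $A:\mathbb R^\rho\to\mathbb R^t$ with range $\ker B^T$;
- a linear map $E:\mathbb R^k\to\mathbb R^t$ with $B^TE=I$, whose values vanish outside the first $k$ coordinates;
- the symmetric bilinear map $R:\mathbb R^c\times\mathbb R^c\to\mathbb R^k$ with $\zeta^TR(u,u)=q_\zeta(u)$;
- any bilinear map $W:\mathbb R^\rho\times\mathbb R^c\to\mathbb R^k$.

For $x=(y,u)\in\mathbb R^\rho\times\mathbb R^c$, define

$$H(y,u)=Ay+E\left(\tfrac12R(u,u)+W(y,u)\right).\tag{4.2}$$

**Theorem 4.1** *Take some components of (4.2), at least one, as objectives, and take the others as constraints. Then the origin satisfies (2.1), $\dim L=t-k$, and $\nu(0)\ge N$. If the first $k$ components are among the objectives, the constraints are linear and have linearly independent gradients.*

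**Proof** We have $H(0)=0$ and $H'(0)(y,u)=Ay$. Hence $\dim L=\rho$ and $\Lambda(0)=BZ$. Since there is a strictly positive multiplier, $Ay\ge0$ implies $y=0$. So $C(0)=\{0\}\times\mathbb R^c$, and for $d=(0,u)$,

$$(B\zeta)^TH''(0)(d,d)=q_\zeta(u).\tag{4.3}$$

Lemma 4.2 i) gives (2.1). By Lemma 4.2 ii), no multiplier serves two of the $N$ directions $(0,u_a)$, and so $\nu(0)\ge N$.

In the last case the constraints are linear by the choice of $E$. A linear dependence among their gradients is a vector $B\zeta$ whose first $k$ components vanish, and this forces $\zeta=0$. □

**Corollary 4.1** *i) Let $k\in\{3,4\}$, $t\ge k$ and $n\ge t-k+2$. The bound of Corollary 3.1 is attained by an unconstrained problem with $n$ variables, $t$ objectives and $\dim L=t-k$.*

*ii) For every $r\ge1$ there is a scalar problem with $3r+2$ variables and $5r$ quadratic constraints, having a local maximum point at which the Mangasarian–Fromovitz condition and (2.1) hold and $\nu\ge4^r$.*

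**Proof** i) Use Lemma 4.1 i) and ii), Theorem 4.1 and (2.2).

ii) Apply Lemma 4.1 iii) with $M=4$ and $5r$ inequalities, add the inequality $1\ge0$, and take $c=2$. Choose as objective the component of (4.2) corresponding to the added inequality. Its coefficient in a multiplier $B\zeta$ is $\tau>0$. Thus no nontrivial nonnegative combination of the constraint gradients vanishes, which is the Mangasarian–Fromovitz condition. □

**Remark 4.1** In the last assertion of Theorem 3.1, the rank of $H'_K(x_0)$ cannot be replaced by $\dim L$. Take $k=t=N=3$ and $c=2$, which gives three quadratic objectives on $\mathbb R^2$. Adding the constraint $\xi_2\ge0$ gives $\dim L=n-1$ and $\nu(0)=3$. Adding also $\xi_1\ge0$ gives $\dim L=n$ and $\nu(0)\ge2$, since $u_1$ and $u_2$ remain critical. Hence the conditions $\dim L=n-1$ and $\dim L=n$ in Theorems 6.1 and 6.2 of [9] do not by themselves give a fixed multiplier on all of $D(x_0)$.

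**Remark 4.2** The $\mathbb R^s_+$-pseudoconcavity of [9] does not limit $\nu$. Take $c=2$ and $W=0$, with all components as objectives. Suppose that $H(y,\xi)\ge H(\tilde y,\tilde\xi)$. Multiplying by the vectors $B\zeta$, $\zeta\in Z$, with $\tau=1$ and $\|v\|\le1$, we get

$$\gamma(\|\xi\|^2-\|\tilde\xi\|^2)\ge\|\xi^{[2]}-\tilde\xi^{[2]}\|\ge\big|\,\|\xi\|^2-\|\tilde\xi\|^2\big|.$$

Hence $\xi^{[2]}=\tilde\xi^{[2]}$, and a strictly positive multiplier then shows that $H(y,\xi)=H(\tilde y,\tilde\xi)$. So no point dominates another, and $H$ is vacuously $\mathbb R^s_+$-pseudoconcave at every point.

## 5 Stability under perturbation of the data

A perturbation may destroy the rank deficiency of (4.2) at the origin. We show that, if there are enough variables and $W$ is chosen suitably, the deficiency reappears at a nearby point, where at least $N$ multipliers are still needed.

**Theorem 5.1** *Suppose that $\Pi_N$ has a $(k,t)$-description. Let $c\ge2$, $n=t-k+c$ and $t=j+p$, where $p\ge0$ and*

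$$kc+p\le n.\tag{5.1}$$

*Let $s\ge j$ and $m\ge p$. Then there are a problem on $\mathbb R^n$, with $s$ objectives of degree at most two and $m$ affine constraints, and a number $\varepsilon>0$, with the following property.*

*Every problem whose data are $\varepsilon$-close to these in the $C^2$ norm on the closed unit ball has a feasible point $x_0$ at which the gradients of the binding constraints are linearly independent, (2.1) holds, and $\nu(x_0)\ge N$.*

**Proof** By (5.1), $j=n-c+k-p\ge k$. Take the first $j$ components of (4.2) as objectives and the last $p$ as constraints. Add $s-j$ objectives equal to $\xi_2$ and $m-p$ constraints equal to the constant 1. We call this the model problem.

At the origin, every multiplier of the model vanishes on the added objectives, because the gradients of the components of $H$ have no $u$-part. So the multipliers are still the vectors $B\zeta$, $\zeta\in Z\setminus\{0\}$, and the critical directions still have the form $(0,u)$.

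*Choice of $W$.* Let $A_G$ be formed by the last $p$ rows of $A$. By Theorem 4.1 it has rank $p$, so by (5.1) its kernel has dimension $\rho-p\ge(k-1)c$.

The map $u\mapsto R(u,\cdot)\in\mathbb R^{k\times c}$ is injective by Lemma 4.2 i), so its range has codimension $(k-1)c$. Choose $W$ so that $y\mapsto W(y,\cdot)$ maps $\ker A_G$ onto a complement of this range. Then the linear map

$$(y,u)\mapsto\big(A_Gy,\ R(u,\cdot)+W(y,\cdot)\big)\in\mathbb R^p\times\mathbb R^{k\times c}\tag{5.2}$$

is surjective.

Consider a sequence of problems converging to the model in the $C^2$ norm, and let $H^i\to H$ be the $t$ components corresponding to (4.2). It suffices to prove the conclusion for all large $i$.

*Persistence of the rank.* Let $A^+$ be a left inverse of $A$. The square matrix with block rows $A^+$ and $B^T$ is invertible. For $x$ near $0$ and $i$ large, $A^+\partial_yH^i(x)$ is close to the identity. Hence $(H^i)'(x)$ has rank $\rho$ if and only if the Schur complement

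$$\Sigma^i=B^T\partial_uH^i-B^T\partial_yH^i\,(A^+\partial_yH^i)^{-1}A^+\partial_uH^i$$

vanishes at $x$.

Let $\Psi^i$ be the map formed by the last $p$ components of $H^i$ and by $\Sigma^i$. Define $\Psi$ in the same way from $H$. Then $\Psi^i\to\Psi$ in the $C^1$ norm near $0$.

For $H$, the first term of the Schur complement is $R(u,\cdot)+W(y,\cdot)$. The second term is $O(\|x\|^2)$, since both $B^T\partial_yH$ and $A^+\partial_uH$ vanish at $0$. Thus $\Psi(0)=0$, and $\Psi'(0)$ is the surjective map (5.2). The inverse function theorem, applied on a complement of $\ker\Psi'(0)$, gives points $x^i\to0$ with $\Psi^i(x^i)=0$.

For large $i$, the point $x^i$ is feasible, exactly the first $p$ constraints are binding, and their gradients are independent. The matrices $(H^i)'(x^i)$ converge to $H'(0)$ and have the same rank $\rho$. Hence their kernels and left kernels converge to those of $H'(0)$. This has two consequences.

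a) Every vector $B\zeta>0$ is a limit of multipliers at $x^i$, extended by zero on the added objectives.

b) Every $(0,u_a)$ is a limit of vectors $d_a^i\in\ker(H^i)'(x^i)$. These are critical at $x^i$ for large $i$, because $\xi_2$ is positive at $u_a$.

*Condition (2.1).* Suppose that (2.1) fails at $x^i$ along a unit critical direction $d^i$, for infinitely many $i$. A subsequence of $d^i$ converges to a critical direction $(0,u)\ne0$ of the model. By Lemma 4.2 i) there is $\zeta$ with $B\zeta>0$ and $q_\zeta(u)<0$. By a) and (4.3), the multipliers which approximate $B\zeta$ satisfy the strict inequality along $d^i$ for large $i$ in the subsequence. This is a contradiction.

*The number of multipliers.* Suppose that $\nu(x^i)<N$ for infinitely many $i$. By b), after passing to a subsequence, there are fixed indices $a\ne a'$ and unit multipliers $\lambda^i$ at $x^i$ which serve both $d^i_a$ and $d^i_{a'}$. A cluster point of $\lambda^i$ is a multiplier of the model which serves both $(0,u_a)$ and $(0,u_{a'})$. This contradicts Lemma 4.2 ii). □

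## 6 The number of multipliers for generic problems

Given $P$, denote by $P_\omega$ the problem with data

$$F(x)+\Delta_Fx,\qquad G(x)+\Delta_Gx+\beta,$$

where $\omega=(\Delta_F,\Delta_G,\beta)\in\mathbb R^{s\times n}\times\mathbb R^{m\times n}\times\mathbb R^m$. "Almost every" refers to Lebesgue measure.

**Definition 6.1** We denote by $\mathcal N(n,s,m)$ the least integer with the following property. For every $C^2$ problem $P$ with $n$ variables, $s$ objectives and $m$ constraints, and for almost every $\omega$, we have $\nu(x_0)\le\mathcal N(n,s,m)$ at all local Pareto points $x_0$ of $P_\omega$.

**Definition 6.2** For $n\ge2$, we denote by $\kappa=\kappa(n,s,m)$ the largest integer $k$ such that

$$2k\le n,\qquad 3k\le s+2,\qquad k\,(n-m-s+k)\le n-m.\tag{6.1}$$

The value $k=1$ always satisfies (6.1). The next two lemmas explain these inequalities.

**Lemma 6.1** *For almost every $\omega$ the following holds. Let $x\in X$, and let $K$ be a nonempty set of objectives and constraints of $P_\omega$. Suppose that $K$ contains exactly $p$ constraints, that they all vanish at $x$, and that the Jacobian of the functions in $K$ has rank $\rho$ at $x$. Then*

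$$(|K|-\rho)(n-\rho)+p\le n.$$

**Proof** Fix $K$ and $\rho$ violating the inequality. The $|K|\times n$ matrices of rank $\rho$ form a manifold $\mathcal M$ of codimension $(|K|-\rho)(n-\rho)$.

Suppose that the perturbed Jacobian at $x$ equals $T\in\mathcal M$ and that the $p$ constraints vanish at $x$. Then the rows of $\Delta_F,\Delta_G$ and the entries of $\beta$ with indices in $K$ are determined by $(x,T)$, and they are $C^1$ functions of $(x,T)$. These $|K|n+p$ parameters therefore lie in a $C^1$ image of $X\times\mathcal M$. The dimension of this manifold is

$$n+|K|n-(|K|-\rho)(n-\rho)<|K|n+p,$$

so the image has measure zero. The conclusion follows from Fubini's theorem, since there are finitely many pairs $(K,\rho)$. □

**Lemma 6.2** *Let $n\ge2$. A positive integer $k$ satisfies $k\le\kappa$ if and only if there are integers $c\ge2$, $j\le s$ and $0\le p\le m$ with*

$$j+p=n-c+k,\qquad kc+p\le n.\tag{6.2}$$

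*In that case they can be chosen with $j+p=\min\{n+k-2,\ s+m\}$.*

**Proof** Set $c_k=\max\{2,\ n-m-s+k\}$. The third inequality of (6.1) can be written as $(k-1)(n-m-s+k)+k\le s$. Hence (6.1) is equivalent to

$$kc_k\le n,\qquad (k-1)c_k+k\le s.\tag{6.3}$$

The left sides increase with $k$, so (6.3) holds exactly when $k\le\kappa$.

If (6.2) holds, then $c=n+k-j-p\ge c_k$ and $kc\le n$. Moreover $s\ge j=n-p-c+k\ge(k-1)c+k$. So (6.3) holds.

Conversely, assume (6.3). Take

$$c=c_k,\qquad t=n-c+k=\min\{n+k-2,\ s+m\},\qquad j=\min\{s,t\},\qquad p=t-j.$$

Then $0\le p\le m$. If $p=0$, the inequality in (6.2) is the first one in (6.3). If $p>0$, then $j=s$ and $kc+p=n+(k-1)c+k-s\le n$. □

We can now state the main result.

**Theorem 6.1** *Let $n\ge2$, $s\ge1$ and $m\ge0$. Write $\mathcal N=\mathcal N(n,s,m)$ and $r=\lfloor(\kappa-1)/2\rfloor$.*

*i) If $\kappa\le2$, then $\mathcal N\le\kappa$.*

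*ii) If $\kappa=3$, then $\mathcal N=\min\{n+1,\ s+m\}$.*

*iii) If $\kappa=4$, then $\mathcal N=2\min\{n,\ s+m-2\}$.*

*iv) If $\kappa\ge3$, then*

$$\frac12\left(\frac nr\right)^r\le\mathcal N\le2\binom{n+r-1}{r}\le2\left(\frac{4n}r\right)^r.$$

*For each lower bound in ii)–iv) there is a problem, with objectives of degree at most two and affine constraints, such that all its $C^2$-small perturbations have a point which satisfies (2.1) and needs at least that many multipliers.*

**Proof** *Upper bounds.* Let $\omega$ be as in Lemma 6.1, and let $x_0$ be a local Pareto point of $P_\omega$. Define $K,k,\rho,c$ as in Section 3, and let $K$ consist of $j$ objectives and $p$ constraints.

If $c\le1$, then $\nu(x_0)=1$. If $c\ge2$, Theorem 3.1 and Lemma 6.1 give (6.2), so $k\le\kappa$ by Lemma 6.2. Consequently

$$\nu(x_0)\le U(k,\rho),\qquad k\le\kappa,\qquad\rho\le\min\{n-2,\ s+m-k\}.$$

By (2.2), this gives i) and the upper bounds in ii) and iii). For iii) we also use $\min\{n+1,s+m\}\le2\min\{n,s+m-2\}$, which holds because $s\ge10$ when $\kappa=4$.

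In general,

$$\nu(x_0)\le U(\kappa,n-2)\le2\binom{n+r-1}{r}.$$

Since $2(2r+1)\le n$, we have $r<n/4$. Hence $\binom{n+r-1}{r}\le(3(n+r)/r)^r\le(4n/r)^r$.

*Lower bounds.* Let $3\le k\le\kappa$ and $t=\min\{n+k-2,s+m\}$. Choose $c,j,p$ by Lemma 6.2, with $j+p=t$. If $\Pi_N$ has a $(k,t)$-description, Theorem 5.1 applies. Its conclusion holds for $P_\omega$ for all $\omega$ in a neighbourhood of $0$, where $P$ is the model problem. Therefore $\mathcal N\ge N$.

For $k=3$ and $k=4$, Lemma 4.1 gives $N=t$ and $N=2t-4$ respectively. This proves ii) and iii).

For iv), take $k=2r+1$. Since $c\le n/k$,

$$t=n-c+k\ge\frac{2rn}{2r+1}+2r+1.$$

The integer $M=\lfloor t/r\rfloor-1$ satisfies $r(M+1)\le t$ and

$$M>\frac tr-2>\frac{2n}{2r+1}\ge4.$$

By Lemma 4.1 iii),

$$\mathcal N\ge M^r>\left(\frac nr\right)^r\left(1+\frac1{2r}\right)^{-r}>\frac12\left(\frac nr\right)^r.$$

□

We specify the theorem for a fixed number of objectives and for unconstrained problems.

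**Corollary 6.1** *Let $s$ be fixed and $m\ge n$. As $n\to\infty$,*

$$\mathcal N(n,s,m)=\Theta\big(n^{\lfloor (s-1)/6\rfloor}\big).$$

*Moreover, $\mathcal N=n+1$ if $7\le s\le9$ and $n\ge6$, and $\mathcal N=2n$ if $10\le s\le12$ and $n\ge8$.*

**Proof** If $3k\le s+2$, then $k\le s$ and $n-m-s+k\le0$, so the third inequality of (6.1) holds. Hence $\kappa=\min\{\lfloor n/2\rfloor,\lfloor(s+2)/3\rfloor\}$. For large $n$ this gives $r=\lfloor(s-1)/6\rfloor$. All assertions now follow from Theorem 6.1. □

**Corollary 6.2** *Let $m=0$ and $s=\lfloor\sigma n\rfloor$, with $\sigma>0$ fixed and $n\to\infty$.*

*i) If $\sigma\le2/3$, then $\mathcal N\le2$.*

*ii) If $\frac{2r}{2r+1}<\sigma\le\frac{2r+2}{2r+3}$ for an integer $r\ge1$, then $\mathcal N=\Theta(n^r)$.*

*iii) If $\sigma=1$, then $\log\mathcal N=\frac14\sqrt n\log n+O(\sqrt n)$.*

*iv) If $\sigma>1$, then $\log\mathcal N=\Theta(n)$.*

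**Proof** If $\sigma<1$, then for large $n$ the integer $\kappa$ is the largest $k$ with $k(1-\sigma)<1$. This gives i) and ii).

If $\sigma=1$, then $\kappa=\lfloor\sqrt n\rfloor$ for large $n$, so $r=\frac12\sqrt n+O(1)$. By Theorem 6.1, $\log\mathcal N=r\log(n/r)+O(r)$, which gives iii).

If $\sigma>1$, then $k=\min\{s-n,\lfloor n/3\rfloor\}$ satisfies (6.1). So $r$ lies between a positive multiple of $n$ and $n/4$, and Theorem 6.1 iv) gives iv). □

**Example 6.1** For $(n,s,m)=(6,7,0)$ we have $\kappa=3$ and $\mathcal N=7$. For $(n,s,m)=(100,100,0)$ we have $\kappa=10$ and $r=4$, and the proof of Theorem 6.1 gives $M=24$. Thus

$$331\,776=24^4\le\mathcal N(100,100,0)\le2\binom{103}{4}=8\,842\,550.$$

**Remark 6.1** At points satisfying (2.1), one may instead count the multipliers needed to verify the strict inequality in (2.1) along all nonzero critical directions. This count is at least $\nu(x_0)$, and the proof of Theorem 3.1 gives the same upper bounds for it. Since the points provided by Theorem 5.1 satisfy (2.1), Theorem 6.1 also holds for the sufficient condition.

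**Remark 6.2** When $\kappa=2$ we have not distinguished between the values 1 and 2. When $\kappa\ge5$ the bounds in Theorem 6.1 iv) differ by a factor of at most $4^{r+1}$, and the exact value of $\mathcal N$ is left open.
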